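\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{Why each measurement shrinks the variance by a factor $1-1/e$,
or a short proof of exponential scaling in Hamiltonian finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The frequency of a qubit can be learned from measurements in one fixed basis by
adapting the evolution times. Ferrie, Granade and Cory found that, when each
posterior is approximated by a normal distribution, the risk falls at best as
$(1-e^{-1})^N$, and that a simple heuristic attains this rate. Here, we prove
their result by shifting the mean of a Gaussian. The argument needs no
posterior moment integrals and no optimization over measurements, and it also
yields the update rules at finite $T_2$. We then give separate bounds which
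hold without the normal approximation.
\end{abstract}

\maketitle

\emph{Introduction.} Adaptive experiment design can greatly reduce the number
$N$ of measurements needed to characterize a qubit. Sergeevich \emph{et al.}
\cite{Sergeevich} observed numerically that the mean squared error of a
frequency estimate can fall exponentially in $N$, even in a fixed measurement
basis. Ferrie, Granade and Cory \cite{FGC} derived the rate $(1-e^{-1})^N$
under the assumption that the posterior stays normal. They write out the
posterior, integrate to get its moments, average over the outcomes and argue
informally that the optimum can be approached at every step. Here, we read the
posterior moments off the likelihood instead. One identity then gives the lower
bound and shows that both the greedy strategy and their heuristic attain it,
with a relative error that is bounded uniformly in $N$.

The shortest earlier route known to us comes from quantum metrology.
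Macieszczak, Fraas and Demkowicz-Dobrza\'nski \cite{MFD} optimize over all
measurements by means of an operator equation, and express the result through
the quantum Fisher information of a dephased state (see also
\cite{Macieszczak}). This gives the envelope of the risk, which Sekatski,
Skotiniotis and D\"ur \cite{SSD} iterate. Both works let the basis rotate, so
neither has to control the oscillations that arise in a fixed basis. We borrow
the view of the prior as dephasing, but replace the operator argument with
Tweedie's formula \cite{Efron}, whose averaged form is Brown's identity
\cite{Brown}. This classical formula takes one line to prove. It also applies
to each outcome separately, which is what the iteration needs. The resulting
update rules agree with those of \cite{FGC,GW}.

We begin with the model and its Fisher information. Next we state and prove the
scaling law, Theorem~\ref{thm:main}, and include noise. Last, we ask what
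remains true without the normal approximation. The appendices serve only this
last question.

\emph{Problem statement.} A qubit starts in $|+\rangle$, evolves under
$H=\omega\sigma_z/2$ for a time $t$ of our choice, and is measured in the
$\sigma_x$ basis. The outcome $d\in\{0,1\}$ has likelihood
\begin{equation}\label{eq:like}
p_v(d|\omega)=\tfrac12\left[1+(-1)^d\,v\cos\omega t\right].
\end{equation}
The contrast is $v=1$ in the noiseless model, and $v=\eta e^{-t/T_2}$ with
visibility $\eta$ and dephasing time $T_2$. The \emph{risk} of an estimator is
its mean squared error, and the \emph{Bayes risk} is the average of the risk
over a prior. The posterior mean minimizes the Bayes risk, which then equals
the expected posterior variance. We write $r(t)$ for this minimum when the
prior is $\mathcal N(\mu,\sigma^2)$ and one measurement is made at time $t>0$.

The \emph{normal approximation} of \cite{FGC} is the following process. Given
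$(\mu_k,\sigma_k^2)$, a strategy chooses a time $t_{k+1}>0$. An outcome is
drawn with the probability it has under the prior
$\mathcal N(\mu_k,\sigma_k^2)$, and $(\mu_{k+1},\sigma_{k+1}^2)$ are the mean
and variance of the resulting posterior. The risk after $N$ steps is
$r_N=\E\,\sigma_N^2$. The \emph{greedy} strategy chooses a minimizer of $r(t)$.
The \emph{heuristic} strategy chooses a positive zero of $\cos\mu t$ nearest to
$1/\sigma$.

\emph{Fisher information.} Since the two probabilities in \eqref{eq:like} sum
to one, a single measurement has Fisher information
\begin{equation}\label{eq:fisher}
\mathcal I_v(\omega)=-\sum_d p_v\,\partial_\omega^2\log p_v
=\sum_d\frac{(\partial_\omega p_v)^2}{p_v}
=\frac{v^2t^2\sin^2\omega t}{1-v^2\cos^2\omega t}\le v^2t^2 .
\end{equation}
For $v=1$ this equals $t^2$ (by continuity where $\sin\omega t=0$). The
Cram\'er--Rao bound on the risk of an unbiased estimator at fixed times $t_k$
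is therefore $1/\sum_kt_k^2$. We will see that the same formula, at a lower
contrast, gives $r(t)$ exactly.

\emph{Exponential scaling of the risk.} The main result of \cite{FGC} can be
stated as follows, where $q=1-e^{-1}\approx0.632$ and all constants implied by
$O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Consider the noiseless model.

(a) For every normal prior and every $t>0$,
\begin{equation}\label{eq:risk}
r(t)=\sigma^2\left(1-\frac{\sigma^2t^2\sin^2\mu t}
{e^{\sigma^2t^2}-\cos^2\mu t}\right)
\ \ge\ \sigma^2\left(1-\sigma^2t^2e^{-\sigma^2t^2}\right)\ \ge\ q\sigma^2 .
\end{equation}
The first inequality is an equality exactly when $\cos\mu t=0$, and the second
exactly when $t=1/\sigma$.

(b) In the normal approximation, every strategy has $r_N\ge q^N\sigma_0^2$.

(c) Suppose that $\epsilon_0=\sigma_0/|\mu_0|$ is below a suitable absolute
constant. In the normal approximation, the greedy and heuristic strategies both
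satisfy
\[
\sigma_N^2=\bigl(1+O(\epsilon_0)\bigr)\,q^N\sigma_0^2,\qquad
t_{N+1}=\bigl(1+O(\epsilon_0)\bigr)\,\frac{q^{-N/2}}{\sigma_0},
\]
for every $N$ and every sequence of outcomes. In particular,
$r_N=(1+O(\epsilon_0))q^N\sigma_0^2$.
\end{theorem}

Small $\epsilon_0$ is the asymptotic regime of \cite{FGC}, reached there by
warm-up measurements. Some such condition is necessary, because
$r(t)=\sigma^2$ for all $t$ when $\mu=0$.

\begin{proof}
We keep $v$ general for the moment. The normal average of $\cos\omega t$ is
$e^{-\sigma^2t^2/2}\cos\mu t$. Thus the prior merely lowers the contrast, and
the outcome $d$ has probability
\[
p_V(d|\mu),\qquad V=v\,e^{-\sigma^2t^2/2}<1 .
\]
Multiplying the normal density by $e^{\lambda\omega}$ shifts its mean by
$\lambda\sigma^2$ and scales it by $e^{\lambda\mu+\lambda^2\sigma^2/2}$. By
Bayes' rule,
\[
\E[e^{\lambda\omega}|d]=e^{\lambda\mu+\lambda^2\sigma^2/2}\,
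\frac{p_V(d|\mu+\lambda\sigma^2)}{p_V(d|\mu)} .
\]
The first two derivatives of the logarithm at $\lambda=0$ are the posterior
mean and variance. With $s=(-1)^d$ and $c=\cos\mu t$, they are
\begin{align}
\mu_d&=\mu+\sigma^2\,\partial_\mu\log p_V(d|\mu)
=\mu-\sigma^2t\,\frac{sV\sin\mu t}{1+sVc},\label{eq:mean}\\
\sigma_d^2&=\sigma^2+\sigma^4\,\partial_\mu^2\log p_V(d|\mu)
=\sigma^2-\sigma^4t^2\,\frac{V^2+sVc}{(1+sVc)^2}.\label{eq:var}
\end{align}
Average the middle expression in \eqref{eq:var} over $d$. By the definition of
the Fisher information,
\begin{equation}\label{eq:brown}
r(t)=\sigma^2-\sigma^4\,\mathcal I_V(\mu).
\end{equation}

Now let $v=1$. Then \eqref{eq:brown} and \eqref{eq:fisher} give the equality in
\eqref{eq:risk}. In terms of $x=\sigma t$ and $g(x)=x^2e^{-x^2}$, it reads
\begin{equation}\label{eq:gap}
\frac{r(t)}{\sigma^2}-q=\bigl[e^{-1}-g(x)\bigr]
+g(x)\,\frac{1-V^2}{1-V^2c^2}\,c^2 .
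\end{equation}
On $x>0$, the function $g$ increases to $g(1)=e^{-1}$ and then decreases. Both
terms on the right are therefore nonnegative, the first vanishing only at $x=1$
and the second only at $c=0$. This proves (a). Applying (a) conditionally at
each step proves (b).

For (c), let $\epsilon=\sigma/|\mu|$ be small. The zeros of $\cos\mu t$ are
$\pi/|\mu|$ apart, so the heuristic has $c=0$ and $|x-1|\le\pi\epsilon/2$. This
makes \eqref{eq:gap} $O(\epsilon^2)$. A greedy time exists, since
$r(t)\to\sigma^2$ as $t\to0$ or $\infty$, and it does at least as well. So for
either strategy, each term of \eqref{eq:gap} is $O(\epsilon^2)$. As $g''(1)<0$,
the first term forces $x=1+O(\epsilon)$, and the second then forces
$c=O(\epsilon)$. By \eqref{eq:mean} and \eqref{eq:var}, both outcomes give
\[
\mu_d=\bigl(1+O(\epsilon)\bigr)\mu,\qquad
\sigma_d^2=\bigl(1+O(\epsilon)\bigr)q\sigma^2 .
\]
Since $\sqrt q<0.8$, the next value of $\epsilon$ is at most $0.8\,\epsilon$
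whenever $\epsilon$ is below an absolute constant. By induction
$\epsilon_k\le0.8^k\epsilon_0$, so the factors $1+O(\epsilon_k)$ multiply to
$1+O(\epsilon_0)$. This gives the formula for $\sigma_N^2$, and
$\sigma_Nt_{N+1}=1+O(\epsilon_N)$ gives the one for $t_{N+1}$.
\end{proof}

\emph{Noise and finite $T_2$.} No further derivation is needed, because
\eqref{eq:fisher} and \eqref{eq:mean}--\eqref{eq:brown} hold at any contrast.
With $V=\eta e^{-t/T_2-\sigma^2t^2/2}$, they give
$r(t)\ge\sigma^2-\sigma^4t^2V^2$. This envelope is lowest where $tV$ is
largest, which is at the positive root of $\sigma^2t^2+t/T_2=1$. The risk meets
the envelope at the zeros of $\cos\mu t$, where the update rules reduce to
\[
\mu_d=\mu-(-1)^d\sigma^2tV\sin\mu t,\qquad
\sigma_d^2=\sigma^2-\sigma^4t^2V^2 .
\]
Moreover, $vt=\eta te^{-t/T_2}\le\eta T_2/e$. Hence \eqref{eq:fisher} also
gives the Cram\'er--Rao limit $e^2/(N\eta^2T_2^2)$ of \cite{FGC} for unbiased
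estimators.

\emph{Beyond the normal approximation.} Parts (b) and (c) of
Theorem~\ref{thm:main}, like the original derivation, concern the approximate
process. The distinction matters, as Granade and Wiebe \cite{GW} point out. In
(c) the mean travels only $O(\sigma_0)$ in total, so under a true normal prior
the mean squared error of $\mu_N$ cannot tend to zero. The following bounds
involve no approximation.

\begin{theorem}\label{thm:exact}
Consider $N$ noiseless measurements, with $\omega$ uniform on $(0,1)$.

(a) Every adaptive strategy has Bayes risk at least $2^{-N}/115$.

(b) There is a strategy with random, non-adaptive times whose risk is at most
$6e^{-N/135}$ for every $\omega\in(0,1)$.

(c) For each fixed $\rho\in(1/4,1)$, and in particular for $\rho=q$, there are
adaptive strategies with $|\hat\omega-\omega|^2\le\rho^N$ except with
probability exponentially small in $N$.
\end{theorem}

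The three parts are proved in Appendices A, B and C. Part (a) improves on the
bit-counting bound of order $4^{-N}$ in \cite{FGC}. Part (b) adapts the random
sampling of Svore, Hastings and Freedman \cite{SHF} to a fixed basis and a
continuous frequency. Part (c) runs the semiclassical Fourier transform
\cite{GN,CPR}, with its rotations replaced by changes in the waiting time, as
in Ramsey spectroscopy \cite{Preskill}.

\emph{Summary and conclusions.} A normal prior acts as a loss of contrast, and
one measurement lowers the expected variance by $\sigma^4$ times the Fisher
information at that contrast. This accounts for the risk formula, the update
rules and the rate $1-e^{-1}$ of \cite{FGC}, under the same normality
assumption as there. Without that assumption the risk can still fall
exponentially, and the squared error can beat $(1-e^{-1})^N$ with high
probability. We have not shown that the exact Bayes risk can reach this rate,
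nor have we analyzed the greedy strategy with exact posteriors.

\appendix

\section{Appendix A: Lower Bound on the Exact Bayes Risk}

In this Appendix we prove Theorem~\ref{thm:exact}(a). As with the Mahler
measure of a polynomial, the point is that geometric means are multiplicative.
Let $w(\omega)=\frac\pi2\sin\pi\omega$, a probability density on $(0,1)$. For
bounded $f\ge0$, put $G[f]=\exp\int_0^1w\log f\,d\omega$. Since $w\le\pi/2$,
Jensen's inequality gives $\int_0^1f\,d\omega\ge\frac2\pi G[f]$. Also, under
$w$ the event $|\omega-a|\le y$ has probability at most $\pi y$, so for every
real $a$,
\[
G[(\omega-a)^2]\ge\exp\left(\pi\int_0^{1/\pi}\log y^2\,dy\right)=(\pi e)^{-2}.
\]

Write $G_d(t)=G[p_1(d|\cdot)]$ for a measurement at time $t$. We claim that
\begin{equation}\label{eq:half}
G_0(t)+G_1(t)\ge\tfrac12\qquad\text{for all }t\ge0 .
\end{equation}
If $t\le\pi/2$, then $p_1(0|\omega)\ge\frac12$ on $(0,1)$, which suffices. If
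$t>\pi/2$, we use
$G_0+G_1\ge2\sqrt{G_0G_1}=\frac12G[\,|2\sin\omega t|\,]$. The series
$\log|2\sin\omega t|=-\sum_{j\ge1}j^{-1}\cos2j\omega t$ converges in
$L^2(0,1)$, and
\[
\int_0^1w(\omega)\cos u\omega\,d\omega
=\frac{\pi^2(1+\cos u)}{2(\pi^2-u^2)}\le0\qquad\text{for }u>\pi .
\]
Integrating term by term gives $G[\,|2\sin\omega t|\,]\ge1$, which proves
\eqref{eq:half}.

By conditioning on any randomness in the strategy, we may take $t_k$ to be a
function of $d_1,\dots,d_{k-1}$, and $\hat\omega$ a function of the full record
$D$. The Bayes risk is then
\[
\sum_D\int_0^1\bigl(\omega-\hat\omega(D)\bigr)^2\Pr(D|\omega)\,d\omega
\ \ge\ \frac{2}{\pi^3e^2}\sum_D\prod_{k=1}^NG_{d_k}(t_k)
\ \ge\ \frac{2}{\pi^3e^2}\,2^{-N}.
\]
In the last step we sum over $d_N$, then $d_{N-1}$, and so on, using
\eqref{eq:half} each time. Finally, $\pi^3e^2/2<115$.

\section{Appendix B: Exponential Scaling from Random Times}

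Here we prove Theorem~\ref{thm:exact}(b). Let $M=\lceil e^{N/270}\rceil$, and
measure at $t_k=M|Z_k|$, where the $Z_k$ are independent standard normal
variables. Among the $M$ points $\nu=(j-\frac12)/M$, $1\le j\le M$, let
$\hat\omega$ maximize $S(\nu)=\sum_k(-1)^{d_k}\cos\nu t_k$. Each term of
$S(\nu)$ has mean
\[
\E[\cos\omega t_k\cos\nu t_k]
=\tfrac12e^{-M^2(\nu-\omega)^2/2}+\tfrac12e^{-M^2(\nu+\omega)^2/2}.
\]
This is at least $\frac12e^{-1/8}$ at a point $\nu_0$ nearest to $\omega$, and
at most $e^{-2}$ when $|\nu-\omega|>2/M$. For such a distant $\nu$, the
difference $S(\nu_0)-S(\nu)$ is a sum of $N$ independent terms in $[-2,2]$,
each of mean greater than $\gamma=0.3$. By Hoeffding's inequality
\cite{Hoeffding}, such a sum is nonpositive with probability at most
$e^{-N\gamma^2/8}\le e^{-N/90}$. A union bound gives
\begin{equation}\label{eq:warm}
\Pr\bigl(|\hat\omega-\omega|>2/M\bigr)\le Me^{-N/90}\le2e^{-N/135}.
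\end{equation}
The error never exceeds $1$, so the risk is at most
$4/M^2+2e^{-N/135}\le6e^{-N/135}$.

\section{Appendix C: Scaling of the Typical Error}

Last, we prove Theorem~\ref{thm:exact}(c), for which we may take $N$ large. Fix
$\alpha\in(0,1)$ with $2^{1-\alpha}\sqrt\rho>1$. Put
$m=\lfloor\alpha N\rfloor$, $n=N-m$ and $\delta=\rho^{N/2}$, so that
$K=2^n\delta$ is exponentially large. Spend $m$ measurements on the strategy of
Appendix B, now with $M=\lceil e^{m/270}\rceil$, and call the estimate $\mu$.
By \eqref{eq:warm} and the uniformity of $\omega$, outside an event of
exponentially small probability we have
\[
|\mu-\omega|\le2/M,\qquad\omega\ge M^{-1/2},\qquad\delta<\omega<1-\delta .
\]
Fix such $\omega$ and $\mu$. Then $\beta=|\omega/\mu-1|=O(M^{-1/2})$ is
exponentially small.

Label the remaining outcomes $d_0,\dots,d_{n-1}$, and let
$J_k=\sum_{i<k}2^id_i$. Obtain $d_k$ by measuring at time
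$\pi2^{-k}|2^n-J_k/\mu|$, and report $\hat\omega=J_n/2^n$. Since $J_k<2^k$, the
phase $\omega t$ is, up to sign, within $\pi\beta$ of the ideal phase
$\theta_k=\pi2^{-k}(2^n\omega-J_k)$. Replacing each phase by $\theta_k$ changes
each conditional outcome probability by at most $\pi\beta/2$. It therefore
changes the law of the record by at most $n\pi\beta/2$ in total variation,
which is exponentially small.

It remains to treat the ideal phases. Let $\Delta=\omega-\hat\omega$, and let
$\|\Delta\|$ be its distance to the nearest integer. Because $2^{k+1}$ divides
$J_n-J_{k+1}$, the conditional probability of $d_k$ is
$\cos^2\frac12(\theta_k-\pi d_k)=\cos^2(2^{n-k-1}\pi\Delta)$. A record with
$\|\Delta\|>0$ thus has probability
\[
\prod_{j=0}^{n-1}\cos^2(2^j\pi\Delta)
=\frac{\sin^2(2^n\pi\Delta)}{4^n\sin^2\pi\Delta}
\le\frac1{4\,(2^n\|\Delta\|)^2}.
\]
The $2^n$ records give values of $\Delta$ that are evenly spaced modulo $1$, so
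\[
\Pr(\|\Delta\|>\delta)\le2\sum_{j\ge0}\frac1{4(K+j)^2}\le\frac1K .
\]
Since $\delta<\omega<1-\delta$, the inequality $\|\Delta\|\le\delta$ implies
$|\Delta|\le\delta$. This completes the proof.

\end{document}
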